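# A TILTING PROOF OF THE AUTOMATIC STEP SIZE RULE IN MONOTROPIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Monotropic programming is the minimization of a separable convex function over a linear subspace. In Rockafellar's canonical form, the problem is

$$\text{(P)}\qquad \text{minimize}\quad F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{subject to}\quad x\in\mathcal C,$$

where $\mathcal C$ is a subspace of $R^n$ and each $f_j:R\to(-\infty,+\infty]$ is closed, proper and convex. Interval constraints on the variables are represented by the value $+\infty$, so $x$ is feasible when $x\in\mathcal C$ and $F(x)<\infty$.

The *fortified descent* method for (P), developed in [2], [3], finds directions along which $F$ can be lowered by more than a prescribed $\varepsilon>0$. The main theorem of [4] gives a step size that achieves this decrease without a line search on $F$. This note gives a simpler proof of that theorem. We subtract a linear function from each $f_j$, after which all the conclusions can be read off from one identity.

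Fix $\varepsilon>0$ and a feasible $x$. For each $j$ put

$$q_j(s)=[f_j(x_j+s)-f_j(x_j)+\varepsilon]/s,\qquad \lambda_j^+=\inf_{s>0}q_j(s),\qquad \lambda_j^-=\sup_{s<0}q_j(s). \tag{1}$$

These two numbers are the endpoints of the interval of $\varepsilon$-subgradients

$$\{v_j\in R\mid f_j(x_j+s)\ge f_j(x_j)+v_js-\varepsilon\ \text{ for all } s\in R\}. \tag{2}$$

The interval is nonempty, because a closed convex function is the supremum of its affine minorants [1, Theorem 12.1]. Hence $\lambda_j^+>-\infty$ and $\lambda_j^-<+\infty$.

Let $\mathcal D$ be the orthogonal complement of $\mathcal C$. Each iteration of the method produces either a vector

$$v\in\mathcal D\quad\text{with}\quad \lambda_j^-\le v_j\le\lambda_j^+\ \text{ for all } j, \tag{3}$$

or a vector

$$z\in\mathcal C\quad\text{with}\quad \sigma:=\sum_{j:z_j>0}\lambda_j^+z_j+\sum_{j:z_j<0}\lambda_j^-z_j<0. \tag{4}$$

The following result explains the two outcomes. We quote it as background and make no use of it.

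**THEOREM 1** [3]

*Let $\varepsilon>0$ and let $x$ be feasible for* (P). *In case* (3), $F(x)\le\inf(\mathrm P)+n\varepsilon$. *In case* (4), $F(x+tz)<F(x)-\varepsilon$ *for some $t>0$.*

The proof of the step size rule in [4] is already short. It bounds the difference quotient of each $f_j$, adds the bounds, and estimates the resulting sum of reciprocal step lengths. When the step is infinite that sum vanishes, and the proof is finished by an appeal to Theorem 1. Our proof needs neither these estimates nor Theorem 1. It also shows that an infinite step can occur only if $\inf(\mathrm P)=-\infty$.

The rule itself is Rockafellar's. Subtracting a linear function, or *tilting*, is the standard device behind conjugate functions, and it appears for a different purpose in [4, (30)]. Bertsekas [5] extends the $\varepsilon$-descent argument to vector variables (see [6] for a correction to his duality result). As I recall it, his argument also compares difference quotients at a common step length. The comparison made here is with [4], the only proof of the rule that I have examined; I have not checked the account of fortified algorithms in the book [2].

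## Proof of the Step Size Rule

The rule uses the places where the extrema in (1) are reached.

- When $\lambda_j^+$ is finite, let $s_j^+$ be any $s>0$ with $q_j(s)=\lambda_j^+$. The choice $s_j^+=+\infty$ is also permitted if $q_j(s)\to\lambda_j^+$ as $s\to+\infty$.
- When $\lambda_j^-$ is finite, let $s_j^-$ be any $s<0$ with $q_j(s)=\lambda_j^-$. The choice $s_j^-=-\infty$ is also permitted if $q_j(s)\to\lambda_j^-$ as $s\to-\infty$.

A choice of $s_j^+$ always exists, since $q_j$ is lower semicontinuous on $(0,\infty)$, tends to $+\infty$ as $s\downarrow0$, and has a limit, possibly infinite, as $s\to\infty$. The case of $s_j^-$ is symmetric. No term in (4) is $-\infty$, so the slopes occurring there are all finite, and we need no convention for infinite slopes.

These are the definitions of [4], with three misprints corrected. The quotients there are printed with $-\varepsilon$, although (2) requires $+\varepsilon$. The second line of [4, (10)] should be an argmax, and the second sum in [4, (6)] should run over $z_j<0$.

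The next statement contains Theorem 2 of [4], with somewhat sharper conclusions.

**THEOREM 2**

*Let $\varepsilon>0$, let $x$ be feasible for* (P), *and let $z$ and $\sigma$ be as in* (4). *For any choice of the numbers $s_j^\pm$ as above, set*

$$\bar t=\min\begin{cases}s_j^+/z_j&\text{over } j\text{ with } z_j>0,\\ s_j^-/z_j&\text{over } j\text{ with } z_j<0.\end{cases} \tag{5}$$

*Then $0<\bar t\le\infty$. As $t$ runs through the real numbers in $[0,\bar t\,]$, the point $x+tz$ stays feasible and $F(x+tz)$ strictly decreases. Moreover,*

$$F(x+\bar tz)\le F(x)-\varepsilon+\sigma\bar t<F(x)-\varepsilon\qquad\text{if }\ \bar t<\infty, \tag{6}$$

$$\lim_{t\to\infty}F(x+tz)=-\infty\qquad\text{if }\ \bar t=\infty. \tag{7}$$

**Proof:**

Only indices with $z_j\ne0$ matter, and there is at least one because $\sigma<0$. For each of them, let $\lambda_j$ and $s_j$ carry the superscript given by the sign of $z_j$, and put $t_j=s_j/z_j\in(0,\infty]$. Thus $\bar t=\min_j t_j>0$. The tilted functions

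$$h_j(t)=f_j(x_j+tz_j)-f_j(x_j)-t\lambda_jz_j\qquad(t\ge0)$$

are convex, vanish at $0$, and satisfy

$$F(x+tz)=F(x)+\sigma t+\sum_j h_j(t). \tag{8}$$

Since $\lambda_j$ belongs to the interval (2), we have $h_j\ge-\varepsilon$. The definition of $s_j$ says that $h_j(t_j)=-\varepsilon$ if $t_j$ is finite, and that $h_j(t)/t\to0$ as $t\to\infty$ otherwise.

*In either case $h_j$ is finite and nonincreasing on $[0,t_j]$.* It is finite because it is convex and is finite at $0$ and at $t_j$ (or at all large $t$). For real numbers $0\le a<b\le u\le t_j$, convexity gives

$$\frac{h_j(b)-h_j(a)}{b-a}\le\frac{h_j(u)-h_j(a)}{u-a}.$$

The right side is $\le0$ at the minimizer $u=t_j$ if $t_j$ is finite, and it tends to $0$ as $u\to\infty$ otherwise. Hence $h_j(b)\le h_j(a)$.

Now consider (8) on $[0,\bar t\,]$. Every $h_j$ is finite, nonincreasing and $\le0$ there, and $\sigma<0$. So $F(x+tz)$ is finite and strictly decreasing, and the point $x+tz\in\mathcal C$ is feasible. If $\bar t<\infty$, one of the $h_j$ equals $-\varepsilon$ at $\bar t$, which gives (6). If $\bar t=\infty$, the term $\sigma t$ tends to $-\infty$, which gives (7). ∎

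In words, each tilted function starts at $0$ and goes downhill, and the rule stops when the first of them reaches its minimum value $-\varepsilon$. In particular, the automatic step never passes a minimizer of $F$ on the ray.

The dependence between the two theorems is now reversed: the descent assertion of Theorem 1 is immediate from (6) and (7). Also, [4] rules out $\bar t=\infty$ when the feasible set is bounded, or when the optimal set is nonempty and bounded. By (7), it is enough that $\inf(\mathrm P)$ be finite.

## Consequence for Dual Descent

Let $g_j(v_j)=\sup_\xi\{\xi v_j-f_j(\xi)\}$ be the conjugate of $f_j$. It is again closed, proper and convex [1, Theorem 12.2]. The dual of (P) is

$$\text{(D)}\qquad\text{maximize}\quad -G(v)=-\sum_{j=1}^n g_j(v_j)\quad\text{subject to}\quad v\in\mathcal D.$$

Minimizing $G$ over $\mathcal D$ is a problem of the form (P), so Theorem 2 applies to it. This is the application that motivates the rule in [4]. Conclusion (7) shows that an infinite step in the dual method is a certificate that (P) is infeasible.

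**THEOREM 3**

*Suppose that* (P) *has a feasible solution. Let $\varepsilon>0$, let $v$ be feasible for* (D), *and let $w$ satisfy* (4) *with $g_j,\mathcal D,v,w$ in place of $f_j,\mathcal C,x,z$. Then the corresponding step $\bar t$ in* (5) *is finite, $v+\bar tw$ is feasible for* (D), *and*

$$-G(v+\bar tw)>-G(v)+\varepsilon.$$

**Proof:**

Let $x$ be feasible for (P). For every $u\in\mathcal D$, the definition of the conjugates gives $F(x)+G(u)\ge\sum_jx_ju_j=0$. Thus $G$ is bounded below on $\mathcal D$. This excludes case (7) of Theorem 2, and case (6) is the assertion. ∎
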